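# Noising the query: universally consistent kernel regression and optimal local averaging in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nearest neighbor and kernel rules are universally consistent in finite dimensions, but they can fail when the covariates are functions. We show that the Gaussian kernel rule is repaired by perturbing the query with white noise at the scale of the bandwidth, clipping the weights, and choosing the bandwidth by a stopping time. The resulting estimator has one parameter $k$. It is universally consistent on every separable Hilbert space whenever $k\to\infty$ and $k/n\to0$. For designs with a bounded density with respect to a Gaussian measure with regular spectrum, we also determine, up to constants and for every sample size, the smallest risk that a local averaging rule can achieve on Lipschitz functions. Our estimator attains it. For Gaussian covariates with eigenvalues of order $j^{-\beta}$, this risk has order $(\log n)^{-\beta}$, whereas nearest neighbor and kernel rules cannot improve on $(\log n)^{-(\beta-1)}$, however they are tuned.

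## 1 Introduction

Nonparametric regression aims to predict a response from a covariate without a model for their relation. The simplest approach is *local averaging*, which takes a weighted mean of the responses observed near the query. Stone [1] proved that in $\mathbb R^d$ the $k$-nearest neighbor rule is consistent for every distribution if $k\to\infty$ and $k/n\to0$. The core of his proof is a geometric lemma: a point can be a neighbor of only a limited number of queries. Its constant is exponential in $d$.

In many applications the covariate is a curve or a field, and so belongs to an infinite-dimensional Hilbert space. There the geometric lemma is lost, and neither the nearest neighbor rule nor the kernel rule is universally consistent [2, 3]. The neighbors of a typical query can all lie in a set of small probability. In high-dimensional data analysis, such over-represented points are called hubs [4].

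This leaves two questions which, to our knowledge, are open. Can the kernel rule be corrected so that Stone's theorem holds in Hilbert space, with no assumption on the distribution? And what is the best accuracy that local averaging can achieve for Gaussian process covariates? We answer both with one estimator. If the query is perturbed by the right amount of noise, the kernel weights are exactly the posterior probabilities that each point produced the perturbed query. A draw from the posterior has the same unconditional law as a draw from the prior, so no set is over-represented.

**Related works.** Pestov [5] showed that, among complete separable metric spaces, the nearest neighbor classifier is universally consistent only in those of sigma-finite Nagata dimension. Györfi et al. [6] study the regression problem. The obstruction is the failure of Lebesgue differentiation, which occurs even for Gaussian measures (Preiss [7]; Preiss, Riss and Tišer [8]). Wang et al. [9] recently characterized the Gaussian measures for which differentiation holds. Our Theorem 2 is a quantitative use of the mechanism behind the counterexamples in [7, 8].

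Universally consistent rules of other kinds are known. They project onto finitely many coordinates [10], or partition the space using nets or prototypes [11, 12]. Thus the existence of a consistent rule is not new. What we add is a kernel rule with a dimension-free Stone inequality and a sharp risk bound.

The classical rates for functional regression are governed by small ball probabilities or covering numbers [13, 14]. For Lipschitz functions and Gaussian eigenvalues of order $j^{-\beta}$, the small ball rate is $(\log n)^{-(\beta-1)}$. Lower bounds supporting such rates concern the risk at a fixed point [15] or a least favorable design [16]. We show that local averaging can do better for the integrated risk under the Gaussian design itself.

Several of our tools come from elsewhere. Fearnhead and Prangle [17] perturb the observed data to calibrate approximate Bayesian computation. The reading of a softmax as the posterior of an index appears in contrastive learning [18]. Our weight process is Eldan's stochastic localization [19] of the empirical measure, in the Bayesian form of [20]. Pidstrigach et al. [21] treat denoisers on Hilbert spaces as conditional expectations with a martingale structure in the noise level. Baldassari et al. [22] do so conditionally on side information, which for us is the unlabeled sample. Lemma 2 uses the change of measure argument from channel coding converses [23], and in the Gaussian case we use Sibson's reference measure [24].

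**Main contributions.**

- We define the noised-query estimator and prove that it satisfies Stone's inequality with constant $4$ in every dimension (Section 3).
- We find the optimal risk of local averaging for designs dominated by a Gaussian measure, and show that our estimator attains it (Section 4).
- We prove that, for polynomially decaying eigenvalues, rules that rank the data by distance to the unperturbed query lose a factor $\log n$ (Section 4).
- We prove universal consistency, and minimax optimality over designs on sets of polynomial metric entropy (Section 5).

## 2 Background

Let $H$ be a real separable Hilbert space, of finite or infinite dimension. Let $(X_i,Y_i)$, $0\le i\le n$, be independent copies of $(X,Y)\in H\times\mathbb R$, with $\mathbb EY^2<\infty$. The law $\mu$ of $X$ is the *design*. We estimate $f(x)=\mathbb E[Y\mid X=x]$ at the query $X_0$ from the pairs with $i\ge1$. The risk of an estimator $\hat f$ is $\mathbb E(\hat f(X_0)-f(X_0))^2$.

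**Definition 1.** Consider an estimator $\hat f(X_0)=\sum_{i=1}^nW_iY_i$ with $W_i\ge0$ and $\sum_iW_i=1$.

- It is a *local averaging rule* if the weights are functions of $X_0,\dots,X_n$ and of independent randomness. They may use knowledge of $\mu$.
- It is *distance-monotone* if $W_i\ge W_j$ whenever $\|X_i-X_0\|<\|X_j-X_0\|$. In this case we allow the weights to depend on the responses too.

The second class contains the nearest neighbor rule with any data-driven $k$. It also contains the Nadaraya–Watson rule with any nonincreasing kernel and any data-driven bandwidth for which the denominator is nonzero.

Fix an orthonormal basis $(v_j)$ and standard Brownian motions $\xi^{(j)}$, independent of each other and of the data. For $x\in H$, the series $\xi_s(x)=\sum_j\langle x,v_j\rangle\xi_s^{(j)}$ is a Brownian motion with variance $s\|x\|^2$. The *noised query* at precision $s$ is the sequence
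$$Z_s=\big(s\langle X_0,v_j\rangle+\xi_s^{(j)}\big)_j .$$
It need not define an element of $H$, but its pairing $Z_s(x)=s\langle X_0,x\rangle+\xi_s(x)$ with $x\in H$ is well defined. We write $P_{s,x}$ for the law of $Z_s$ given $X_0=x$. By the Cameron–Martin formula, the law of $(Z_u)_{u\le s}$ given $X_0=x$ has density
$$\exp\big(Z_s(x)-s\|x\|^2/2\big)\tag{1}$$
with respect to the law of pure noise.

## 3 The noised-query estimator in infinite dimensions

When $H=\mathbb R^d$, the point $Z_s/s$ is the query plus $\mathcal N(0,s^{-1}I)$ noise. The Gaussian kernel weights at that point, with bandwidth $s^{-1/2}$, are proportional to $\exp(-s\|X_i-Z_s/s\|^2/2)$. Expanding the square gives
$$w_i(s)=\frac{\exp\big(Z_s(X_i)-s\|X_i\|^2/2\big)}{\sum_{j=0}^n\exp\big(Z_s(X_j)-s\|X_j\|^2/2\big)},\qquad 0\le i\le n.\tag{2}$$
This expression makes sense in every dimension. Note that the query is included in the normalization.

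**Definition 2.** For a real number $k\in[4,n]$, let
$$\tau=\inf\Big\{s\ge0:\ \sum_{i=0}^n\min\{w_i(s),1/k\}\le\tfrac12\Big\}.$$
The *noised-query estimator* is
$$\hat f_{n,k}(X_0)=\sum_{i=1}^nW_iY_i,\qquad W_i=\frac{\min\{w_i(\tau),1/k\}}{\sum_{j=1}^n\min\{w_j(\tau),1/k\}}.$$
If $\tau=\infty$, we use $\lim_{s\to\infty}w_i(s)$, which exists almost surely (Appendix A).

In words, we decrease the noise and the bandwidth together until clipping at $1/k$ removes half of the weight.

**Remark 1.** The weights (2) are proportional to $\exp(-s\|X_i-X_0\|^2/2+\xi_s(X_i-X_0))$. Their conditional law depends only on the pairwise distances, and not on the basis. Averaging $\hat f_{n,k}$ over the noise gives a deterministic local averaging rule, whose risk is no larger by Jensen's inequality.

The analysis rests on two lemmas. Let $\Xi=(\Xi_0,\dots,\Xi_n)$ list the points $X_0,\dots,X_n$ in an independent, uniformly random order. Let $\mathcal F_s$ be the augmented filtration generated by $\Xi$ and $(Z_u)_{u\le s}$.

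**Lemma 1.** *The time $\tau$ is an $(\mathcal F_s)$-stopping time, $\max_iW_i\le4/k$, and every measurable $g\ge0$ satisfies*
$$\mathbb E\sum_{i=1}^nW_i\,g(X_i)\le4\,\mathbb Eg(X).\tag{3}$$
*For every real $\mathcal F_\tau$-measurable random variable $M$,*
$$\mathbb E\sum_{i=1}^nW_i\big(f(X_i)-f(X_0)\big)^2\le8\,\mathbb E(f(X_0)-M)^2,\tag{4}$$
$$\mathbb E\big(\hat f_{n,k}(X_0)-f(X_0)\big)^2\le\frac{16\,\mathbb E(Y-f(X))^2}{k}+8\,\mathbb E(f(X_0)-M)^2.\tag{5}$$

The variable $M$ may use full knowledge of $f$ and $\mu$. The estimator therefore competes with every denoiser that observes the noised query up to time $\tau$. It remains to show that $\tau$ is large.

**Lemma 2.** *Let $s>0$, and let $Q$ be a probability measure such that $P_{s,x}$ has a jointly measurable density $\Lambda(x,\cdot)$ with respect to $Q$ for every $x$. Then, for all $u>0$,*
$$\mathbb P(\tau\le s)\le2\,\mathbb P\big(\Lambda(X_0,Z_s)>u\big)+\frac{2uk}{n}.$$

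*Proof.* Both lemmas follow by identifying (2) with the posterior of the position of the query in $\Xi$. See Appendix A. ∎

## 4 Optimal local averaging for a Gaussian reference measure

Let $\gamma=\mathcal N(0,C)$, where $C\ne0$ is trace class with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We take $(v_j)$ to be its eigenbasis. In this section the design satisfies $\mu\le K\gamma$ for some $K\ge1$. Such a design need not be unimodal or have independent coordinates.

Let $\mathcal R(\hat f)$ be the supremum of the risk over all laws of $(X,Y)$ with design $\mu$, an $L$-Lipschitz regression function $f:H\to\mathbb R$, and $\mathbb E(Y-f(X))^2\le\sigma^2$. Here $L>0$ and $\sigma\ge0$. For $s\ge0$ and $u\ge1$, define
$$D(s)=\prod_j(1+s\lambda_j)^{1/2},\qquad b(u)=\frac{\lambda_1}{1+\lambda_1D^{-1}(u)}.$$
For the lower bound we need the small eigenvalues not to outweigh the large ones.

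**Assumption 1.** There is $\kappa\ge0$ such that
$$\sum_{j:\lambda_j<t}\lambda_j\le\kappa\,t\,\#\{j:\lambda_j\ge t\}\qquad\text{for all }0<t\le\lambda_1 .$$

**Theorem 1.** *Let $\mu\le K\gamma$ and $n\ge4$.*

*(a) If $\lambda_3>0$, then for all $k\in[4,n]$, with an absolute constant $c$,*
$$\mathcal R(\hat f_{n,k})\le\frac{16\sigma^2}{k}+cK\frac{\lambda_1}{\lambda_3}\,L^2\,b(n/k).$$

*(b) Under Assumption 1, let $\hat f$ be any local averaging rule, and put $k=1/\mathbb E\sum_iW_i^2\in[1,n]$. Then*
$$\mathcal R(\hat f)\ge\frac{\sigma^2}{k}+\frac{L^2\,b(n/k)}{2^{16}K^2e^{1+\kappa}}.$$

*(c) Under both hypotheses, $\inf_k\mathcal R(\hat f_{n,k})$ exceeds the infimum of $\mathcal R$ over all local averaging rules by at most a factor depending only on $K$, $\kappa$ and $\lambda_1/\lambda_3$.*

*Proof.* The upper bound combines Lemmas 1 and 2 with Gaussian concentration. The lower bound tests the rule on random plane waves. See Appendix B. ∎

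Two cases are worth recording.

- If $\mu=\mathcal N(0,I_d)$ with $d\ge3$, then $\kappa=0$ and $b(u)=u^{-2/d}$. The optimal risk of local averaging has order $\min_{1\le k\le n}\{\sigma^2/k+L^2(k/n)^{2/d}\}$, with constants that *do not depend on $d$*.
- If $\lambda_j\asymp j^{-\beta}$ with $\beta>1$, then Assumption 1 holds, and $\log D(s)\asymp s^{1/\beta}$ as $s\to\infty$. The optimal risk has order $(\log n)^{-\beta}$. The choice $k=\sqrt n$ attains it without knowledge of $\mu$, $\beta$, $L$ or $\sigma$.

The next result shows that the noise is essential for the second rate.

**Theorem 2.** *Let $\mu=\gamma$, with $\lambda_j\asymp j^{-\beta}$ and $\beta>1$. There are $1$-Lipschitz functions $f_n$ such that, for the noiseless responses $Y_i=f_n(X_i)$, every sequence of distance-monotone rules satisfies*
$$\liminf_{n\to\infty}\ (\log n)^{\beta-1}\,\mathbb E\big(\hat f(X_0)-f_n(X_0)\big)^2>0.$$

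*Proof.* The neighbors of a typical query have too little energy in the modes at the scale of the neighborhood, and a Lipschitz function detects this deficit. See Appendix B. ∎

For Brownian motion in $L^2[0,1]$ we have $\beta=2$. The worst-case risk is then at least of order $(\log n)^{-1}$ for nearest neighbor and kernel rules, and of order $(\log n)^{-2}$ for the noised-query estimator.

**Remark 2.** Theorem 1(b) concerns nonnegative weights that do not depend on the responses. It is not a lower bound for all estimators. In particular, it does not cover orthogonal series estimators.

## 5 Consistency for a general design measure

We now remove all assumptions on $\mu$ and $f$.

**Theorem 3.** *Let $H$ be any separable Hilbert space, and let $(X,Y)$ have any law with $\mathbb EY^2<\infty$. If $k_n\to\infty$ and $k_n/n\to0$, then*
$$\mathbb E\big(\hat f_{n,k_n}(X_0)-f(X_0)\big)^2\longrightarrow0 .$$
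*If $Y\in\{0,1\}$, the error probability of the classifier $\mathbf 1\{\hat f_{n,k_n}>1/2\}$ therefore tends to the Bayes error. Moreover, if $k=4$ and one index $J$ is drawn with probabilities $W_i$, then*
$$\mathbb P(Y_J\ne Y_0)\longrightarrow2\,\mathbb E[f(X)(1-f(X))],$$
*which is at most twice the Bayes error.*

*Proof.* We apply Lemma 1 to the conditional expectation of $f(X_0)$ given the noised query, and use martingale convergence. See Appendix C. ∎

The two classification statements are the analogues of Stone's theorem and of the Cover–Hart bound. For ordinary nearest neighbors, both fail in infinite-dimensional Hilbert space [2, 5].

The estimator also achieves the best possible rate when only the size of the support is known.

**Proposition 1.** *Suppose that $\mu$ is carried by a set $S$ of diameter $\Delta$ that is covered by $m\ge2$ balls of radius $\varepsilon$. If $f$ is $L$-Lipschitz and $\mathbb E(Y-f(X))^2\le\sigma^2$, then the risk of $\hat f_{n,k}$ is at most*
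$$\frac{16\sigma^2}{k}+80L^2\varepsilon^2+32L^2\Delta^2m\sqrt{k/n}.$$
*If the covering numbers satisfy $\log N(S,\varepsilon)\asymp\varepsilon^{-2/\alpha}$ as $\varepsilon\to0$, then $k=\sqrt n$ gives risk $O((\log n)^{-\alpha})$. No estimator has worst-case risk of smaller order over these designs and functions.*

*Proof.* See Appendix C. The minimax order on such classes is known [16], and we include the short lower bound for completeness. ∎

## 6 Conclusions

Perturbing the query turns Gaussian kernel weights into exact posterior probabilities. This replaces Stone's geometric lemma by an identity that holds in every dimension. With the single choice $k=\sqrt n$, the resulting estimator is universally consistent and is minimax over designs on sets of polynomial entropy. For Gaussian designs with polynomial spectrum, it is also optimal among local averaging rules, and it improves on nearest neighbor and kernel rules by a factor $\log n$. We have analyzed the exact stopping time and have not studied its numerical discretization.

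## A Proofs of Section 3

Let $I$ be the position of $X_0$ in $\Xi$, and let $p_j(s)$ be the weight (2) of the point in position $j$. The index $I$ is uniform on $\{0,\dots,n\}$ and independent of $\Xi$. Bayes' formula and (1) give
$$p_j(s)=\mathbb P(I=j\mid\mathcal F_s).$$
Each $p_j$ is thus a bounded continuous martingale, and has a limit at infinity. The process
$$T_s=\sum_j\big(p_j(s)-1/k\big)_+=1-\sum_j\min\{p_j(s),1/k\}$$
is a continuous nonnegative submartingale with $T_0=0$, and $\tau$ is the first time it reaches $1/2$. Hence $\tau$ is a strictly positive stopping time. Optional stopping gives
$$p_j(\tau)=\mathbb P(I=j\mid\mathcal F_\tau).\tag{6}$$

### A.1 Proof of Lemma 1

By continuity, $T_\tau\le1/2$, including when $\tau=\infty$. The denominator in Definition 2 is therefore at least $1/2-1/k\ge1/4$, and
$$W_i\le4\min\{w_i(\tau),1/k\}.\tag{7}$$
By (6) and (7),
$$\mathbb E\sum_iW_ig(X_i)\le4\,\mathbb E\sum_jp_j(\tau)g(\Xi_j)=4\,\mathbb Eg(\Xi_I),$$
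which is (3).

Write $p_j=p_j(\tau)$ and $f_j=f(\Xi_j)$. By (6) and (7) again, the left side of (4) is at most
$$4\,\mathbb E\sum_jp_j(f_j-f_I)^2=4\,\mathbb E\sum_{j,l}p_jp_l(f_j-f_l)^2.$$
The double sum is twice the variance of $(f_j)$ under $(p_j)$, so it is at most $2\sum_jp_j(f_j-M)^2$. By (6), this has expectation $2\,\mathbb E(f(X_0)-M)^2$. This proves (4).

Let $v(x)=\operatorname{Var}(Y\mid X=x)$. Given the covariates and the noise, the errors $Y_i-f(X_i)$ are independent and centered. The risk therefore equals
$$\mathbb E\sum_iW_i^2v(X_i)+\mathbb E\Big(\sum_iW_if(X_i)-f(X_0)\Big)^2.\tag{8}$$
The first term is at most $16\,\mathbb Ev(X)/k$ by (3) and (7). Jensen's inequality and (4) bound the second. This proves (5). ∎

### A.2 Proof of Lemma 2

Almost surely, $p(s)$ is a Borel function of $(\Xi,Z_s)$. Fix a version of this function with values in the probability simplex. Then the list $\mathcal I(\Xi,Z_s)=\{j:p_j(s)>1/k\}$ has fewer than $k$ elements for every value of its arguments. Doob's inequality gives
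$$\mathbb P(\tau\le s)\le2\,\mathbb ET_s\le2\,\mathbb E\sum_{j\in\mathcal I}p_j(s)=2\,\mathbb P(I\in\mathcal I).$$
Moreover,
$$\mathbb P\big(I\in\mathcal I,\ \Lambda(X_0,Z_s)\le u\big)
=\frac1{n+1}\,\mathbb E\sum_j\int\mathbf 1\{j\in\mathcal I(\Xi,z),\ \Lambda(\Xi_j,z)\le u\}\,\Lambda(\Xi_j,z)\,Q(dz)\le\frac{uk}{n+1}.$$
Adding the probability that $\Lambda(X_0,Z_s)>u$ completes the proof. ∎

## B Proofs of Section 4

### B.1 Proof of Theorem 1(a)

Here $c$ is an absolute constant that may change between lines. We write $\mathbb E_\gamma$ for expectation when $X_0\sim\gamma$. For nonnegative functions of $(X_0,Z_s)$, we have $\mathbb E\le K\,\mathbb E_\gamma$.

*The stopping time.* Take $Q=\bigotimes_j\mathcal N(0,s(1+8s\lambda_j))$. Since $\sum_j\lambda_j<\infty$, Kakutani's theorem shows that $Q$ is equivalent to every $P_{s,x}$, and that $\Lambda$ is the product of the coordinate likelihood ratios.

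Let $\varphi$ and $q$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(0,1+8t)$, and let $\eta\sim\mathcal N(0,1)$. Then
$$\mathbb E\,\varphi(y-\sqrt t\,\eta)^8=(2\pi)^{-4}(1+8t)^{-1/2}e^{-4y^2/(1+8t)},$$
and consequently
$$\int\mathbb E\,\varphi(y-\sqrt t\,\eta)^8\,q(y)^{-7}\,dy=(1+8t)^{7/2}.$$
Apply this to the coordinates of $Z_s/\sqrt s$, with $t=s\lambda_j$. Independence and Fatou's lemma give $\mathbb E_\gamma\Lambda(X_0,Z_s)^7\le D(8s)^7$. Now use Markov's inequality in Lemma 2, with $u^8=D(8s)^7n/k$. We obtain
$$\mathbb P(\tau\le s)\le4K\big(D(8s)\,k/n\big)^{7/8}.\tag{9}$$

*The denoiser.* Let $g_s=\mathbb E_\gamma[f(X_0)\mid Z_s]$, regarded as a function of $Z_s$. In particular, $g_0=\int f\,d\gamma$. Under $\gamma$, the law of $X_0$ given $Z_s$ is Gaussian, with covariance eigenvalues
$$\frac{\lambda_j}{1+s\lambda_j}\le\min\{\lambda_1,1/s\}.$$
Gaussian concentration for Lipschitz functions gives
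$$\big(\mathbb E_\gamma|f(X_0)-g_s|^{14}\big)^{1/7}\le cL^2\min\{\lambda_1,1/s\}.$$
By Hölder's inequality, every event $A$ satisfies
$$\mathbb E\big[(f(X_0)-g_s)^2\mathbf 1_A\big]\le cK^{1/7}L^2\min\{\lambda_1,1/s\}\,\mathbb P(A)^{6/7}.\tag{10}$$

*Summing over scales.* Let $s_*=D^{-1}(n/k)$, so that $\min\{\lambda_1,1/s_*\}\le2b(n/k)$. If $s_*\lambda_3<1$, then $\lambda_1\le(\lambda_1/\lambda_3)\min\{\lambda_1,1/s_*\}$. In this case (5) and (10) with $M=g_0$ prove the claim.

Otherwise, put $\bar l=\lfloor\log_2(s_*\lambda_3)\rfloor$ and $s_l=2^{-l}s_*/8$ for $0\le l\le\bar l$. For $j\le3$ we have $2^{-l}s_*\lambda_j\ge1$, and hence
$$\frac{1+2^{-l}s_*\lambda_j}{1+s_*\lambda_j}\le2^{1-l}.$$
For $j>3$ this ratio is at most one. Thus $D(8s_l)/D(s_*)\le2^{3(1-l)/2}$, and (9) gives
$$\mathbb P(\tau\le s_l)^{6/7}\le cK^{6/7}2^{-9l/8}.$$
Define
$$M=g_{s_0}\mathbf 1\{\tau>s_0\}+\sum_{l=1}^{\bar l}g_{s_l}\mathbf 1\{s_l<\tau\le s_{l-1}\}+g_0\mathbf 1\{\tau\le s_{\bar l}\}.$$
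This variable is $\mathcal F_\tau$-measurable, because $g_{s_l}$ is used only when $\tau>s_l$. Applying (10) to each event gives
$$\mathbb E(f(X_0)-M)^2\le cKL^2\Big(\frac1{s_*}\sum_{l\ge0}2^{-l/8}+\lambda_12^{-9\bar l/8}\Big)\le cKL^2\,\frac{\lambda_1}{\lambda_3}\,\frac1{s_*}.$$
The claim follows from (5). ∎

### B.2 Proof of Theorem 1(b) and (c)

Set
$$s=\max\{D^{-1}(n/k),1/\lambda_1\},\qquad d=\#\{j:s\lambda_j\ge1\}\ge1,\qquad A=512K^2e^{1+\kappa}.$$
Let $\Pi$ be the projection onto the span of $v_1,\dots,v_d$, and let
$$G_i=\big\{\|\Pi(X_i-X_0)\|^2\le d/(As)\big\}.$$

We first show that the points for which $G_i$ holds carry little weight. Condition on $X_0$, use $\mu\le K\gamma$, and apply Markov's inequality:
$$\mathbb P(G_i)\le Ke^{d/2}\sup_x\int e^{-As\|\Pi(z-x)\|^2/2}\,\gamma(dz)=Ke^{d/2}\prod_{j\le d}(1+As\lambda_j)^{-1/2}.$$
For $j\le d$ we have $1+As\lambda_j\ge(A/2)(1+s\lambda_j)$. Assumption 1 with $t=1/s$ gives $\prod_{j>d}(1+s\lambda_j)\le e^{\kappa d}$. Therefore
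$$\mathbb P(G_i)\le\frac K{D(s)}\Big(\frac{2e^{1+\kappa}}A\Big)^{d/2}\le\frac k{16n}.$$
By Cauchy–Schwarz,
$$\mathbb E\sum_iW_i\mathbf 1_{G_i}\le\Big(\mathbb E\sum_iW_i^2\Big)^{1/2}\Big(\sum_i\mathbb P(G_i)\Big)^{1/2}\le\frac14.\tag{11}$$

Draw $\omega\sim\mathcal N(0,(As/d)\Pi)$ and a uniform phase $\theta\in[0,2\pi]$, independently of each other and of everything else. The function
$$f_{\omega,\theta}(x)=\frac L{\|\omega\|}\cos(\langle\omega,x\rangle+\theta)$$
is $L$-Lipschitz. The weights do not depend on $(\omega,\theta)$. Put $V=1-\sum_iW_i\cos\langle\omega,X_i-X_0\rangle$. Averaging over the phase gives
$$\mathbb E_\theta\Big(\sum_iW_if_{\omega,\theta}(X_i)-f_{\omega,\theta}(X_0)\Big)^2=\frac{L^2}{2\|\omega\|^2}\Big|1-\sum_iW_ie^{\mathrm i\langle\omega,X_i-X_0\rangle}\Big|^2\ge\frac{L^2V^2}{2\|\omega\|^2}.$$
By (11),
$$\mathbb EV=1-\mathbb E\sum_iW_i\,e^{-As\|\Pi(X_i-X_0)\|^2/(2d)}\ge1-e^{-1/2}-\tfrac14\ge\tfrac18.$$
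Cauchy–Schwarz now yields
$$\mathbb E\frac{V^2}{\|\omega\|^2}\ge\frac{(\mathbb EV)^2}{\mathbb E\|\omega\|^2}\ge\frac1{64As}.$$

The decomposition (8) holds for every local averaging rule. We have shown that, for some $(\omega,\theta)$, its second term is at least $L^2/(128As)$. This is at least $L^2b(n/k)/(128A)$, since $s\le1/b(n/k)$. With independent response noise of variance $\sigma^2$, the first term of (8) equals $\sigma^2/k$. This proves (b).

For (c), keep only the first factor in the ratio $D(s')/D(s)$, where $s'\ge s$. This shows that $b(u)\le(u'/u)^2b(u')$ whenever $1\le u\le u'$. Given a rule as in (b), take $k'=\max\{k,4\}$. Then $b(n/k')\le16\,b(n/k)$, and (a) with parameter $k'$ proves (c). ∎

### B.3 Proof of Theorem 2

In this proof, constants may depend on $(\lambda_j)$. We use the standardized coordinates $x_j=\langle x,v_j\rangle/\sqrt{\lambda_j}$, and write $B(x,r)$ for the closed ball. Call $x$ *typical* if $\sum_{j\le m}(x_j^2-1)=o(m)$. By the strong law of large numbers, $\gamma$-almost every point is typical.

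*Step 1: comparing balls with Gaussian tilts.* Fix a typical $x$ and $s\ge1$. Put
$$U(z)=\frac s2\|z-x\|^2,\qquad \nu(dz)=\mathcal Z^{-1}e^{-U(z)}\gamma(dz),\qquad a_j=\frac{s\lambda_j}{1+s\lambda_j},$$
where $\mathcal Z$ is the normalizing constant. Under $\nu$, the coordinates $z_j$ are independent with laws $\mathcal N(a_jx_j,1-a_j)$. The mean $\bar u$ and standard deviation $\varsigma$ of $U$ under $\nu$ satisfy
$$\bar u=\frac12\sum_ja_j\big(1+(1-a_j)x_j^2\big),\qquad \varsigma^2=\frac12\sum_ja_j^2\big(1+2(1-a_j)x_j^2\big)\le2\bar u,$$
$$\log\mathcal Z+\bar u=-\frac12\sum_j\big[\log(1+s\lambda_j)-a_j+a_j^2x_j^2\big].\tag{12}$$
The sequence $(a_j)$ is nonincreasing, and $\sum_ja_j=O(s^{1/\beta})$. Summation by parts and typicality give $\bar u=O_x(s^{1/\beta})$.

Define $\rho_x(s)>0$ by $s\rho_x(s)^2/2=\bar u+2\varsigma$. The function $\rho_x$ is continuous and tends to zero as $s\to\infty$. Let $B=B(x,\rho_x(s))=\{U\le\bar u+2\varsigma\}$. For every Borel set $F$,
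$$\gamma(F\cap B)\le\mathcal Ze^{\bar u+2\varsigma}\nu(F),\qquad\gamma(B)\ge\tfrac34\mathcal Ze^{\bar u-2\varsigma}.\tag{13}$$
The second inequality uses Chebyshev's inequality for $U$ under $\nu$.

*Step 2: the energy deficit.* Let $N=2^l$, $J_l=\{N+1,\dots,2N\}$ and $s\in[N^\beta,(2N)^\beta]$. For $j\in J_l$, the number $s\lambda_j$ lies in a fixed compact subset of $(0,\infty)$. Hence $a_j(1-a_j)\ge3\delta$ for a constant $\delta>0$. Define
$$E_l=\Big\{z:\sum_{j\in J_l}z_j^2\le(1-\delta)N\Big\}.$$
We have
$$\mathbb E_\nu\sum_{j\in J_l}z_j^2=N-\sum_{j\in J_l}a_j(1-a_j)+\sum_{j\in J_l}a_j^2(x_j^2-1).$$
By summation by parts, the last sum is $o_x(N)$, uniformly in $s$. For large $l$, the expectation is therefore at most $(1-2\delta)N$. Gaussian concentration for the Euclidean norm of $(z_j)_{j\in J_l}$ gives $\nu(E_l^c)\le e^{-\delta^2N/8}$.

Every summand in (12) is nonnegative, and those with $j\in J_l$ are bounded below by a positive constant. Also $\varsigma=O_x(\sqrt N)$. Thus (13) gives a constant $c_0>0$, independent of $x$, and an index $l(x)$ such that
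$$\gamma\big(E_l^c\mid B(x,\rho_x(s))\big)\le e^{-c_02^l},\qquad\gamma\big(B(x,\rho_x(s))\big)\le e^{-c_02^l}\tag{14}$$
for all $l\ge l(x)$ and $s\in[2^{\beta l},2^{\beta(l+1)}]$.

*Step 3: the regression function.* Choose $l_0$ so that the set
$$G=\Big\{x\text{ typical}:\ \sum_{j\in J_l}x_j^2\ge(1-\delta/2)2^l\ \text{ for all }l\ge l_0\Big\}$$
has positive measure. Let $l_n\ge l_0$ be the least integer with $c_02^{l_n}\ge2\log n$, and put $F_n=\bigcup_{l=l_0}^{l_n}E_l$. For $x\in G$ and $l\ge l_0$,
$$\operatorname{dist}(x,E_l)\ge\big(2^l\lambda_{2^{l+1}}\big)^{1/2}\big(\sqrt{1-\delta/2}-\sqrt{1-\delta}\big)\ge c_12^{-l(\beta-1)/2}$$
with a constant $c_1>0$. Set
$$r_n=c_12^{-l_n(\beta-1)/2}\asymp(\log n)^{-(\beta-1)/2},\qquad f_n(z)=\big(r_n-\operatorname{dist}(z,F_n)\big)_+.$$
The function $f_n$ is nonnegative and $1$-Lipschitz. It vanishes on $G$ and equals $r_n$ on $F_n$.

*Step 4: all neighborhoods at once.* Fix $X_0=x\in G$, and let $\rho_n=\rho_x(2^{\beta l_n})$. By (14), the ball $B(x,\rho_n)$ contains a training point with probability at most $1/n$.

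Fix $l\ge\max\{l(x),l_0\}$, and take $n$ large enough that $l_n\ge l$ and $\rho_n\le\rho_x(2^{\beta l})$. By continuity, each $r\in[\rho_n,\rho_x(2^{\beta l})]$ equals $\rho_x(s)$ for some $s\in[2^{\beta l},2^{\beta l_n}]$. For these radii, (14) gives
$$\gamma(F_n\mid B(x,r))\ge1-e^{-c_02^l}.\tag{15}$$
Choose one such $l$ for which the right side is at least $1/2$, and put $q=\tfrac12\gamma(B(x,\rho_x(2^{\beta l})))>0$. Every ball of radius at least $\rho_x(2^{\beta l})$ meets $F_n$ in measure at least $q$. Hence, for large $n$,
$$\gamma(F_n\mid B(x,r))\ge q\qquad\text{for all }r\in[\rho_n,\infty].$$

Let $R_k$ be the distance from $x$ to its $(k+1)$-th nearest training point, with $R_n=\infty$. Spheres have $\gamma$-measure zero. Given $R_k$, the $k$ nearest points therefore form an independent sample from $\gamma(\cdot\mid B(x,R_k))$. Let $\pi_{n,k}$ be the probability that $R_k\ge\rho_n$ and that fewer than $qk/2$ of these points lie in $F_n$.

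Hoeffding's inequality gives $\pi_{n,k}\le e^{-kq^2/2}$. For fixed $k$, we have $R_k\to0$ in probability, so (15) gives $\limsup_n\pi_{n,k}\le ke^{-c_02^l}$ for every large $l$. Thus $\pi_{n,k}\to0$ for each $k$, and dominated convergence gives $\sum_{k\le n}\pi_{n,k}\to0$.

With probability tending to one, the average of $f_n$ over the $k$ nearest neighbors is therefore at least $qr_n/2$, simultaneously for all $k\le n$. A distance-monotone estimate is a convex combination of these averages, while $f_n(x)=0$. The conditional risk at $x$, divided by $r_n^2$, thus has a positive lower limit for every $x\in G$. Fatou's lemma completes the proof. ∎

## C Proofs of Section 5

### C.1 Proof of Theorem 3

Fix $s>0$, and apply Lemma 2 with $Q=P_{s,0}$. By (1),
$$\Lambda(X_0,Z_s)=\exp\big(s\|X_0\|^2/2+\xi_s(X_0)\big).$$
This variable is almost surely finite, and its law does not depend on $n$. Taking $u=\sqrt{n/k}$ shows that $\mathbb P(\tau\le s)\to0$ whenever $k/n\to0$.

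Let $M_s=\mathbb E[f(X_0)\mid Z_u,\,u\le s]$. The variable $M=M_s\mathbf 1\{\tau>s\}$ is $\mathcal F_\tau$-measurable, and
$$\mathbb E(f(X_0)-M)^2\le\mathbb E(f(X_0)-M_s)^2+\mathbb E\big[f(X_0)^2\mathbf 1\{\tau\le s\}\big].$$
The last term tends to zero as $n\to\infty$, because $f(X_0)^2$ is integrable. Next, $Z_s/s$ converges coordinatewise to $X_0$, so the whole path of $Z$ determines $X_0$. The martingale convergence theorem gives $M_s\to f(X_0)$ in $L^2$.

Let first $n\to\infty$ and then $s\to\infty$. The left side of (4) then tends to zero whenever $k/n\to0$. If also $k\to\infty$, then (5) proves consistency.

For binary responses, the excess error of the plug-in classifier is at most $2\,\mathbb E|\hat f_{n,k}(X_0)-f(X_0)|$, which tends to zero. Finally,
$$\mathbb P(Y_J\ne Y_0)=\mathbb E\sum_iW_i\big[f(X_0)+f(X_i)-2f(X_0)f(X_i)\big].$$
This differs from $2\,\mathbb E[f(X)(1-f(X))]$ by at most $\mathbb E\sum_iW_i|f(X_i)-f(X_0)|$. For $k=4$, that quantity tends to zero by (4) and Cauchy–Schwarz. ∎

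### C.2 Proof of Proposition 1

Let $\mathcal C$ be the set of $m$ centers, and let $c(x)$ be a measurable choice of a center within distance $\varepsilon$ of $x\in S$. Put
$$s=\frac{\log m}{\varepsilon^2},\qquad Q=\frac1m\sum_{c\in\mathcal C}P_{s,c}.$$
Then $\Lambda(x,\cdot)\le m\,dP_{s,x}/dP_{s,c(x)}$, and hence $\mathbb E\Lambda(X_0,Z_s)\le me^{s\varepsilon^2}=m^2$. Lemma 2 with $u=m\sqrt{n/k}$ gives
$$\mathbb P(\tau\le s)\le4m\sqrt{k/n}.$$

Let $\hat c$ maximize $Z_s(c)-s\|c\|^2/2$ over $\mathcal C$. Comparing it with $c(X_0)$ gives
$$\frac s4\|\hat c-X_0\|^2\le\frac{s\varepsilon^2}2-\xi_s(c(X_0)-X_0)+\max_{c\in\mathcal C}\Big[\xi_s(c-X_0)-\frac s4\|c-X_0\|^2\Big].$$
The middle term has mean zero. Each variable $V$ in square brackets satisfies $\mathbb Ee^{V/2}=1$, so the maximum has expectation at most $2\log m$. Thus $\mathbb E\|\hat c-X_0\|^2\le10\varepsilon^2$.

Fix $x_*\in S$. Apply (5) with $M=f(\hat c)$ on $\{\tau>s\}$ and $M=f(x_*)$ otherwise. This proves the stated inequality. Under the entropy condition, the choices $k=\sqrt n$ and $m=\lfloor n^{1/8}\rfloor$ allow $\varepsilon^2=O((\log n)^{-\alpha})$. The other two terms are then $O(n^{-1/8})$.

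For the lower bound, the entropy condition provides $2n$ points of $S$ at mutual distance at least $\varepsilon'$, where $\varepsilon'\asymp(\log n)^{-\alpha/2}$. Let $\mu$ be uniform on these points. Give them independent uniform values $\pm L\varepsilon'/2$, extend these values to an $L$-Lipschitz function on $H$, and take noiseless responses. With probability at least $1/2$, the query is absent from the training sample, and then the sign of its value is independent of the observations. Every estimator therefore has average risk at least $L^2\varepsilon'^2/8$. ∎
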